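# Sharpness of coderivative estimates for the gap function of a Minty vector variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue and Zhang estimated the coderivatives of the gap function of a Minty vector variational inequality at multipliers that are uniformly negative on the ordering cone. We study how far this estimate extends, for problems on compact convex subsets of $\mathbb R^n$. For every closed, convex, pointed and solid cone in a separable Banach space of dimension at least two, we construct a strongly monotone operator, of class $C^{1,\alpha}$ for all $\alpha<1$, for which no extension is possible. At the unique solution, the mixed coderivative is the whole space for every multiplier that is not uniformly negative. For strongly monotone $C^{1,1}$ operators, on the other hand, the estimate at a solution extends to all multipliers with an explicit error term, whose constant is optimal. At an interior solution of such a problem, the error term can be omitted if and only if the point also solves the Stampacchia vector variational inequality.

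**MSC:** 49J40; 49J53; 90C29; 90C31

**Keywords:** Minty vector variational inequality; gap function; coderivative; Lipschitz-like property

## 1 Introduction

Vector variational inequalities of Stampacchia type (VVI) go back to Giannessi [1], who later studied their Minty form (MVVI) [2]. Unlike their scalar counterparts, the two problems can have different solutions for a continuous monotone operator. Gap functions turn both into set-valued optimization problems. Chen, Goh and Yang [3] introduced such functions for (VVI). Their contingent derivatives were studied in [4] and, for (MVVI), in [5].

A dual approach to sensitivity uses the coderivatives of Mordukhovich [6]. Huy, Mordukhovich and Yao [7] estimated coderivatives of efficient point maps at multipliers that are uniformly positive on the ordering cone; see also [8]. Xue and Zhang [9] treated the gap function $N(x)=\operatorname{Max}_S\{F(z)(x-z)\mid z\in K\}$ of (MVVI), with $K$ compact and $F$ continuous. For $\hat y=F(\hat z)(\hat x-\hat z)\in N(\hat x)$, and under an inner semicontinuity assumption, they proved
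$$D_M^*N(\hat x,\hat y)(y^*)\subset F(\hat z)^*y^*+N_K(\hat x)\tag{1}$$
for $y^*$ in the set $Q$ of functionals that are uniformly negative on $S$. They obtained the same estimate for the normal coderivative when the ordering cone has a compact base. The restriction to $Q$ excludes $y^*=0$, the multiplier that tests Lipschitz stability.

More recently, Xue [10] gave coderivative estimates with unrestricted multipliers, and criteria for the Aubin property, in finite-dimensional parametric vector optimization. Related tangential formulas rely on proper efficiency [11, 12]. Lipschitz stability of efficient sets is known for strongly convex objectives [13, 14]. This last theory does not apply directly to $N$, because strong monotonicity of $F$ does not make $z\mapsto F(z)(x-z)$ concave.

In this paper we ask what remains of (1) outside $Q$. For a strongly monotone problem on a convex set, the answer at a solution changes exactly at the smoothness class $C^{1,1}$.

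- Below $C^{1,1}$, the left side of (1) can be the whole space for all $y^*\notin Q$ at once. This happens for every solid pointed ordering cone in every separable space of dimension at least two. In infinite dimensions the normal coderivative can be the whole space even for $y^*\in Q$ (Theorem 3.1).
- For $C^{1,1}$ operators, (1) holds for the normal coderivative and all $y^*$, up to an explicit error. Its constant $L/(2\mu)$, formed from the Lipschitz and monotonicity constants, is attained (Theorem 4.1 and Example 4.1).
- For $C^{1,1}$ operators and an interior solution of (MVVI), (1) holds for all $y^*$ if and only if the point solves (VVI) (Theorem 4.2).

Section 2 contains the definitions and a lemma on cones. Section 3 constructs the examples, and Section 4 proves the estimates at solutions.

Throughout, $X=\mathbb R^n$ has the Euclidean norm $|\cdot|$ and is identified with its dual. The space $Y\neq\{0\}$ is a real Banach space with dual $Y^*$. We write $B_r(x)$ for a closed ball, $\operatorname{gph}$ for a graph, and $N_K(x)$ for the limiting normal cone to $K$, which is the usual normal cone when $K$ is convex. The letter $C$ denotes positive constants that may change from line to line.

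## 2 Basic definitions and preliminaries

Let $S\subset Y$ be a closed convex pointed cone with nonempty interior. We write $y\le y'$ if $y'-y\in S$. Fix $e\in\operatorname{int}S$ and $m>0$ with $B_{1/m}(e)\subset S$. Let $S^+$ be the dual cone of $S$, and put
$$\Delta=\{\lambda\in S^+\mid\langle\lambda,e\rangle=1\},\qquad Q=\Big\{y^*\ \Big|\ \sup_{s\in S\setminus\{0\}}\frac{\langle y^*,s\rangle}{\|s\|}<0\Big\}=-\operatorname{int}S^+ .$$
We have $y\ge-m\|y\|e$ for $y\in Y$, and $\|\lambda\|\le m\langle\lambda,e\rangle$ for $\lambda\in S^+$. Thus the convex set $\Delta$ is weak\* compact. A vector lies in $S$ (respectively $\operatorname{int}S$) if and only if every $\lambda\in\Delta$ is nonnegative (respectively positive) on it. For a $Y$-valued function $g$ we write $g_\lambda=\langle\lambda,g\rangle$.

Let $K\subset X$ be nonempty and compact, and let $F:K\to L(X,Y)$ be continuous. We write $F_\lambda(z)=F(z)^*\lambda\in X$. The two problems ask for $\hat x\in K$ such that
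$$F(z)(z-\hat x)\notin-S\setminus\{0\}\quad\text{for all }z\in K,\tag{MVVI}$$
$$F(\hat x)(z-\hat x)\notin-S\setminus\{0\}\quad\text{for all }z\in K.\tag{VVI}$$

**Definition 2.1** ([5, 9]) Put $f(x,z)=F(z)(x-z)$ and $M(x,y)=\{z\in K\mid f(x,z)=y\}$. For $x\in K$, the value $N(x)$ of the *gap function* is the set of maximal elements of $f(x,K)$ with respect to $\le$. For $x\notin K$ it is empty.

Thus $\hat x$ solves (MVVI) if and only if $0\in N(\hat x)$.

**Definition 2.2** ([6]) For $(\bar x,\bar y)\in\operatorname{gph}N$ and $\varepsilon\ge0$, we write $x^*\in\hat D^*_\varepsilon N(\bar x,\bar y)(y^*)$ if
$$\langle x^*,x-\bar x\rangle-\langle y^*,y-\bar y\rangle\le(\varepsilon+o(1))\big(|x-\bar x|+\|y-\bar y\|\big)$$
as $(x,y)\to(\bar x,\bar y)$ in $\operatorname{gph}N$. The case $\varepsilon=0$ is the *regular coderivative* $\hat D^*N$.

The *normal coderivative* $D_N^*N(\bar x,\bar y)(y^*)$ consists of the limits of sequences $x_k^*\in\hat D^*_{\varepsilon_k}N(x_k,y_k)(y_k^*)$, where $\varepsilon_k\to0$, $(x_k,y_k)\to(\bar x,\bar y)$ in $\operatorname{gph}N$, and $y_k^*\to y^*$ weak\*. Requiring $y_k^*\to y^*$ in norm gives the *mixed coderivative* $D_M^*N$.

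We call $N$ *Lipschitz-like relative to $K$* at $(\bar x,\bar y)$ if $\operatorname{dist}(y,N(x'))\le C|x-x'|$ for all $x,x'\in K$ near $\bar x$ and all $y\in N(x)$ near $\bar y$. For $\bar x\in\operatorname{int}K$, this implies $D_M^*N(\bar x,\bar y)(0)=\{0\}$ [6, Theorem 1.44].

**Definition 2.3** The operator $F$ is *strictly monotone* if $(F(z')-F(z))(z'-z)\in\operatorname{int}S$ for $z\ne z'$ in $K$. It is *strongly monotone* with modulus $\mu>0$ if
$$(F(z')-F(z))(z'-z)\ge\mu|z'-z|^2e\qquad(z,z'\in K).$$
It is of class $C^{1,\omega}$ if it is $C^1$ and $\|\nabla F(z')-\nabla F(z)\|\le C\omega(|z'-z|)$ for $z\neq z'$. The choice $\omega(t)=t^\alpha$ gives $C^{1,\alpha}$.

**Lemma 2.1** *Let $\dim Y\ge2$.*

(i) *If $y^*\notin-S^+$, then $\langle y^*,s\rangle>0$ for some unit vector $s\in\partial S$.*

(ii) *Every $y^*\notin Q$ is the norm limit of a sequence in $Y^*\setminus(-S^+)$.*

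(iii) *If $Y$ is separable and infinite-dimensional, every $y^*\in Y^*$ is the weak\* limit of such a sequence.*

*Proof* (i) Take $s_0\in S$ with $\langle y^*,s_0\rangle>0$, and $0\ne v\in\ker y^*$. Since $S$ is closed and pointed, it does not contain the line $s_0+\mathbb Rv$. This line therefore meets $\partial S$, and we normalize a point of intersection.

(ii) This follows from $Q=-\operatorname{int}S^+$.

(iii) Let $v_j^*$ be a unit functional vanishing on the first $j$ terms of a dense sequence in $Y$. Fix $R>\|y^*\|+m|\langle y^*,e\rangle|$. Then $y_j^*=y^*+Rv_j^*\to y^*$ weak\*, and $\|y_j^*\|>m|\langle y_j^*,e\rangle|$ for large $j$. Hence $y_j^*\notin-S^+$ for large $j$. ∎

## 3 Coderivatives of a class of radial gap functions

In this section $Y$ is separable, $\dim Y\ge2$, and $K=B_a(0)$. We consider operators
$$F(z)h=\langle z/|z|,h\rangle\,\Phi(|z|),\qquad F(0)=0,\tag{2}$$
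where $\Phi:[0,a]\to Y$ is a small perturbation of a scalar function times $e$.

**Definition 3.1** Let $\varphi\in C^1[0,a]\cap C^\infty(0,a]$, with $\varphi(0)=0$ and $\varphi'>0$ on $(0,a]$. Put
$$T(r)=r+\varphi(r)/\varphi'(r),\qquad T(0)=0 .$$
We call $\varphi$ *degenerate at* $\bar r\in[0,a)$ if $T$ is continuous and strictly increasing, $T(\bar r)<a$, and $T'$ has isolated zeros $r_k\in(\bar r,a)$, $k\ge1$, that decrease strictly to $\bar r$.

The maximizer of $r\mapsto(t-r)\varphi(r)$ is $T^{-1}(t)$, so it moves arbitrarily fast near the points $r_k$. We transfer this motion to an endpoint of the efficient set, in a dense set of boundary directions of $S$.

**Proposition 3.1** *Let $\varphi$ be degenerate at $\bar r$. There is $\gamma\in C^\infty(\mathbb R,Y)$, vanishing on $(-\infty,\bar r]$, such that $\Phi=\varphi\,(e+\gamma)$ satisfies $\Phi'\ge\frac12\varphi'e$ and the following hold for the operator (2). Here $\nu$ is any unit vector, $\hat z=\bar r\nu$, $\hat x=T(\bar r)\nu$ and $\hat y=f(\hat x,\hat z)$.*

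(a) *On $K$, the map $N$ has nonempty compact values and is continuous in the Hausdorff distance. The map $M$ is single-valued on $\operatorname{gph}N$. Moreover, $N(\hat x)=\{\hat y\}$ and $M(\hat x,\hat y)=\{\hat z\}$.*

(b) *If $\bar r=0$ or $n=1$, then*
$$D_M^*N(\hat x,\hat y)(y^*)=X\quad\text{for all }y^*\notin Q.\tag{3}$$
*If, in addition, $\dim Y=\infty$, then*
$$D_N^*N(\hat x,\hat y)(y^*)=X\quad\text{for all }y^*\in Y^*.\tag{4}$$

*Proof* **Step 1: the perturbation.** Consider the pairs $(s,\sigma)$ in which $s\in\partial S$ is a unit vector and $\sigma=\pm1$. Choose a sequence $(s_k,\sigma_k)$ that runs infinitely often through each member of a countable dense set of such pairs.

Choose disjoint compact intervals $I_k\subset(\bar r,a)$ with $r_k\in\operatorname{int}I_k$ and $T'>0$ on $I_k\setminus\{r_k\}$. They shrink to $\bar r$. Take $\chi_k\in C^\infty(\mathbb R)$, supported in $\operatorname{int}I_k$, with
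$$\sigma_k\chi_k\ge0,\qquad\chi_k(r_k)\ne0,\qquad\chi_k'(r_k)<0 .$$
Let $P_k$ be the primitive of $\chi_k(\varphi'/\varphi)^2$ that vanishes to the left of $I_k$.

For small $\theta$, put $\varphi_{k,\theta}=\varphi(1+\theta P_k)$ and $T_{k,\theta}(r)=r+\varphi_{k,\theta}(r)/\varphi_{k,\theta}'(r)$ on $I_k$. Then $T_{k,0}=T$, and $\partial_\theta T_{k,\theta}=-\chi_k$ at $\theta=0$. Hence $\partial_\theta\partial_rT_{k,\theta}>0$ near $(r,\theta)=(r_k,0)$. So $T_{k,\theta}'\ge T'$ on a fixed neighborhood of $r_k$ for all small $\theta\ge0$. On the rest of $I_k$, $T'$ is bounded away from zero. Thus there is $\theta_k>0$ such that $T_{k,\theta}$ is strictly increasing on $I_k$ for $0\le\theta\le\theta_k$.

Choose $\eta_k>0$ so small that
$$m\eta_k\|P_k\|_{C^k(\mathbb R)}\le2^{-k-2},\qquad m\eta_k|\varphi P_k'|\le\varphi'/4\ \text{ on }I_k,\qquad2m\eta_k\le\theta_k .$$
Put $\gamma=\sum_k\eta_kP_ks_k$. The series converges with all its derivatives. For $\lambda\in\Delta$ we have $|\gamma_\lambda|\le1/4$, and hence
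$$\Phi_\lambda'=\varphi'(1+\gamma_\lambda)+\varphi\gamma_\lambda'\ge\varphi'/2 .$$
In particular, $\Phi(r)\in\operatorname{int}S$ for $r>0$.

**Step 2: the efficient points.** For $\lambda\in\Delta$ put $T_\lambda(r)=r+\Phi_\lambda(r)/\Phi_\lambda'(r)$ and $T_\lambda(0)=0$. Outside $\bigcup_k\operatorname{int}I_k$ we have $\gamma'=0$, so $T_\lambda=T$ there.

On $I_k$, all $P_j$ with $j\ne k$ are constant. Hence $\Phi_\lambda=\beta\varphi_{k,\theta}$ on $I_k$, with a constant $\beta\ge3/4$ and $\theta=\eta_k\langle\lambda,s_k\rangle/\beta\in[0,\theta_k]$. So $T_\lambda$ maps $I_k$ strictly increasingly onto $T(I_k)$. It is therefore an increasing homeomorphism of $[0,a]$ onto $[0,T(a)]\supset[0,a]$.

Put $g(t,r)=(t-r)\Phi(r)$. Since
$$\partial_rg_\lambda(t,r)=\Phi_\lambda'(r)\,(t-T_\lambda(r)),\tag{5}$$
the function $g_\lambda(t,\cdot)$ increases strictly up to $T_\lambda^{-1}(t)$ and decreases strictly afterwards. As a unique maximizer over a compact set, $T_\lambda^{-1}(t)$ is continuous in $(\lambda,t)\in\Delta\times[0,a]$, with the weak\* topology on $\Delta$. Since $\Delta$ is compact and connected,
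$$E(t)=\{T_\lambda^{-1}(t)\mid\lambda\in\Delta\}$$
is a compact interval that depends continuously on $t$.

Let $x=t\nu$ with $t\in[0,a]$ and $|\nu|=1$. For $z\ne0$,
$$f(x,z)=g(t,|z|)-t\big(1-\langle\nu,z/|z|\rangle\big)\Phi(|z|).$$
Hence $z=T_\lambda^{-1}(t)\nu$ is the only maximizer of $f_\lambda(x,\cdot)$ on $K$. For this $z$, the inequality $f(x,z')\ge f(x,z)$ forces $z'=z$. So $f(x,z)\in N(x)$ and $M(x,f(x,z))=\{z\}$.

At any $z\notin E(t)\nu$, all the functions $f_\lambda(x,\cdot)$ increase strictly when $z$ is replaced by $r\nu$, where $r$ is the point of $E(t)$ nearest to $|z|$. Therefore
$$N(x)=g\big(|x|,E(|x|)\big).$$
Since $E(T(\bar r))=\{\bar r\}$, this proves (a).

**Step 3: regular coderivatives.** Let $k$ be so large that $T(I_k)\subset(0,a)$. We have $(T(r)-r)\Phi'-\Phi=\varphi^2\gamma'/\varphi'$, so on $I_k$
$$\partial_rg(t,r)=(t-T(r))\Phi'(r)+\eta_k\varphi'(r)\chi_k(r)s_k .\tag{6}$$
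Comparison with (5) shows that $\sigma_k(T-T_\lambda)\ge0$ on $I_k$. Equality holds throughout $I_k$ when $\langle\lambda,s_k\rangle=0$, and such a $\lambda\in\Delta$ exists because $s_k\in\partial S$. Thus, for $t\in T(I_k)$,
$$T^{-1}(t)\in E(t),\qquad\sigma_k\big(r-T^{-1}(t)\big)\ge0\quad\text{for all }r\in E(t).\tag{7}$$

Put $\alpha_k=\eta_k\varphi'\chi_k/T'$ on $I_k\setminus\{r_k\}$. This function vanishes at the endpoints of $I_k$, and $\sigma_k\alpha_k\to+\infty$ at $r_k$. So it takes every nonzero value of sign $\sigma_k$.

Fix $c\in I_k\setminus\{r_k\}$ with $\alpha_k(c)\ne0$. Put $x_c=T(c)\nu$ and $y_c=g(T(c),c)\in N(x_c)$. Let $(x,y)\to(x_c,y_c)$ in $\operatorname{gph}N$, and write $y=g(|x|,r)$ with $r\in E(|x|)$. Then $r\to c$, because $K$ is compact and $M(x_c,y_c)=\{c\nu\}$. Put
$$\xi=|x|-T(c)=\langle\nu,x-x_c\rangle+o(|x-x_c|),\qquad\tau=\big|r-T^{-1}(|x|)\big| .$$
By (7), $r-c=\xi/T'(c)+\sigma_k\tau+o(|\xi|)$. Then (6) gives
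$$y-y_c=\xi\big(\Phi(c)+\alpha_k(c)s_k\big)+\tau\,\eta_k\varphi'(c)|\chi_k(c)|\,s_k+o(|\xi|+\tau).$$
The coefficient of $\tau s_k$ is positive, so $\tau=O(|\xi|+\|y-y_c\|)$. It follows that
$$\big\langle y^*,\Phi(c)+\alpha_k(c)s_k\big\rangle\,\nu\in\hat D^*N(x_c,y_c)(y^*)\quad\text{whenever }\langle y^*,s_k\rangle\ge0 .\tag{8}$$

**Step 4: passage to the limit.** Let $y_j^*\notin-S^+$ converge to $y^*$, in norm or weak\*. Given $d\in\mathbb R$, take nonzero numbers $d_j\to d$. By Lemma 2.1(i), there are $k_j\to\infty$ with $\langle y_j^*,s_{k_j}\rangle>0$ and $\sigma_{k_j}=\operatorname{sign}d_j$. Choose $c_j\in I_{k_j}$ with $\alpha_{k_j}(c_j)\langle y_j^*,s_{k_j}\rangle=d_j$.

Then $(x_{c_j},y_{c_j})\to(\hat x,\hat y)$. By (8), the vector $(\langle y^*,\Phi(\bar r)\rangle+d)\nu$ belongs to the mixed or the normal coderivative at $y^*$, respectively. These vectors fill $X$ if $n=1$. They also fill $X$ if $\bar r=0$, since then $(\hat x,\hat y)=(0,0)$ for every $\nu$. Parts (ii) and (iii) of Lemma 2.1 now give (3) and (4). ∎

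**Theorem 3.1** *Let $Y$ be a separable Banach space with $\dim Y\ge2$, and let $S$ be any closed convex pointed cone in $Y$ with nonempty interior. In each case below there are a closed ball $K\subset\mathbb R^n$, an operator $F$ and a point $(\hat x,\hat y)\in\operatorname{gph}N$ with $\hat x\in\operatorname{int}K$ that satisfy Proposition 3.1(a) and (3), and also (4) when $\dim Y=\infty$.*

(i) *We are given $n\ge1$ and a nondecreasing $\omega:(0,\infty)\to(0,\infty)$ with $\omega(t)/t\to\infty$ as $t\downarrow0$. The operator is strongly monotone and $C^{1,\omega}$. The point $\hat x$ is the only solution of (MVVI), $F(\hat x)=0$, and $\hat y=0$.*

(ii) *We are given $n\ge1$. The operator is strictly monotone and $C^\infty$. The point $\hat x$ is the only solution of (MVVI), $F(\hat x)=0$, and $\hat y=0$.*

(iii) *Here $n=1$, the operator is strongly monotone and $C^\infty$, and $\hat x$ is not a solution.*

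*Proof* We apply Proposition 3.1 to three functions $\varphi$. For $z=r\nu$ and $z'=r'\nu'$, with unit vectors $\nu,\nu'$,
$$(F(z)-F(z'))(z-z')=(r-r')(\Phi(r)-\Phi(r'))+(1-\langle\nu,\nu'\rangle)\big(r'\Phi(r)+r\Phi(r')\big).$$
So $F$ is always strictly monotone. It is strongly monotone with modulus $\frac12\min\varphi'$ when this number is positive. The origin is the only solution of (MVVI), because $f(0,z)\in-\operatorname{int}S$ for $z\ne0$ and $f(x,x/2)\in\operatorname{int}S$ for $x\ne0$. It remains to choose $\varphi$ and check smoothness.

(i) Let $a=1$, $\bar r=0$ and $r_k=4^{-k}$. Choose $0<\delta_k\le r_k^2/100$ such that $t\le2^{-k}r_k\,\omega(t)$ for $0<t\le\delta_k$. Let $b_k$ be a smooth function with values in $[0,1]$, supported in the interval of length $\delta_k$ centered at $r_k$, and equal to $1$ exactly at $r_k$. Put $b=\sum_kb_k$ and $u(r)=r-2\int_0^rb$. Only indices with $r_k\le2r$ contribute to the integral, so $r-r^2/2\le u(r)\le r$. Define
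$$\varphi(r)=r\exp\int_0^r\Big(\frac1{u(t)}-\frac1t\Big)dt .\tag{9}$$
The integrand lies in $[0,1]$. Hence $\varphi'=\varphi/u\ge1$ and $\varphi'(r)=1+O(r)$. Also $T(r)=r+u(r)$ and $T'=2(1-b)$, so $\varphi$ is degenerate at $0$. From $\varphi''=2b\varphi'/u$ we get
$$|\varphi'(r)-\varphi'(r')|\le C\sum_k\frac{\min\{|r-r'|,\delta_k\}}{r_k}\le C\omega(|r-r'|).$$

Since $t\le C\omega(t)$ on $(0,2]$ and $\gamma$ is smooth, $\Phi'$ has modulus of continuity $C\omega$. Moreover, $\Phi'(r)=e+O(r)$. Put $\Psi(r)=\Phi(r)/r$, $\Psi(0)=e$ and $q=\Phi'-\Psi$. Then $q(r)=O(r)$ and $\Psi'=q/r$. So $\Psi$ is Lipschitz, and $q$ has modulus $C\omega$. Finally,
$$(\nabla F(z)w)h=\langle w,h\rangle\Psi(|z|)+\langle z/|z|,w\rangle\langle z/|z|,h\rangle\,q(|z|),$$
where the last term is zero at $z=0$. Together with $q(r)=O(r)$ and $\big|z/|z|-z'/|z'|\big|\le2|z-z'|/|z|$, this shows that $F$ is $C^{1,\omega}$.

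(ii) Let $a=1/16$, $\bar r=0$, and
$$u(r)=\int_0^r(1+8t)\big(1+\cos(1/t)\big)\,dt-r .$$
Integration by parts gives $|\int_0^rt^j\cos(1/t)\,dt|\le2r^{j+2}$ for $j=0,1$. Hence $r^2\le u(r)\le7r^2$. Put $\varphi(r)=\exp(-\int_r^adt/u(t))$ and $\varphi(0)=0$.

We have $\varphi(r)\le C\exp(-1/(7r))$, and each derivative of $1/u$ is bounded by a power of $1/r$. So all derivatives of $\varphi$ vanish to infinite order at $0$, and $F$ is $C^\infty$. Since $T(r)=r+u(r)$ and $T'(r)=(1+8r)(1+\cos(1/r))$, the function $\varphi$ is degenerate at $0$.

(iii) Let $a=1$, $\bar r=1/4$ and $r_k=1/4+1/(k+20)$. Choose a smooth $T$ with $T(0)=0$ and $0\le T'\le2$, such that $T'=2$ outside $(1/5,3/10)$ and the zeros of $T'$ are exactly $\bar r$ and the $r_k$. Then $u(r)=T(r)-r$ equals $r$ on $[0,1/5]$ and is at least $1/10$ on $[1/5,1]$.

Define $\varphi$ by (9). It is smooth, $\varphi'>0$ on $[0,1]$, and $r+\varphi/\varphi'=T$. It is degenerate at $\bar r$ because $T(\bar r)\le1/2$. Near the origin $F$ is linear, so $F$ is $C^\infty$. Since $\hat x\ne0$, it is not a solution. ∎

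**Remark 3.1** In these examples $K$ is compact and $M(\hat x,\hat y)=\{\hat z\}$, so $M$ is inner semicontinuous at $(\hat x,\hat y,\hat z)$ in the sense of [9]. By [9, Theorem 4.1], (1) holds on $Q$, and its right side is a single point. Thus (1) holds *exactly* on $Q$, and outside $Q$ no proper subset of $X$ is an upper estimate. Taking $y^*=0$ shows that $N$ is not Lipschitz-like at $(\hat x,\hat y)$.

A solid pointed cone has a compact base exactly when $\dim Y<\infty$. By (4), the normal coderivative estimate of [9] therefore extends to no further solid pointed cone in a separable space.

The choice $\omega(t)=t\log(1/t)$ near $0$ gives a single operator that is $C^{1,\alpha}$ for every $\alpha<1$.

## 4 Coderivatives of gap functions at solutions

Throughout this section we assume the following.

**(A)** *The set $K$ is compact and convex, $F$ is continuous and strongly monotone with modulus $\mu$, and $\hat x$ solves (MVVI). Near $\hat x$, $F$ is the restriction of a $C^{1,1}$ map on a neighborhood of $\hat x$ in $X$.*

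The space $Y$ need not be separable. Let $L$ be a common Lipschitz constant of the maps $F_\lambda$, $\lambda\in\Delta$, on a neighborhood of $\hat x$ in $K$. Put $K_r=K\cap B_r(\hat x)$ and
$$\Lambda=\{\lambda\in\Delta\mid-F_\lambda(\hat x)\in N_K(\hat x)\},\qquad A_\lambda=\nabla F_\lambda(\hat x),\qquad H_\lambda=A_\lambda+A_\lambda^T .$$
If $\hat x\in\operatorname{int}K$, then $\langle H_\lambda w,w\rangle\ge2\mu|w|^2$ for all $w$, so $H_\lambda$ and $A_\lambda$ are invertible.

**Lemma 4.1** (i) *If $f(x,z)\in N(x)$ and $z\in K$ is near $\hat x$, there is $\lambda\in\Delta$ with*
$$\langle\lambda,\partial_zf(x,z)(v-z)\rangle\le0\quad\text{for all }v\in K.\tag{10}$$
*In particular, $\Lambda\ne\emptyset$.*

(ii) *For $\lambda\in\Lambda$ and $x,z\in K$,*
$$\mu|z-\hat x|^2\le C|x-\hat x|-f_\lambda(x,z).\tag{11}$$
*Hence $|z-\hat x|^2\le C(|x-\hat x|+\|y\|)$ whenever $f(x,z)\ge y$, and $M(\hat x,0)=\{\hat x\}$.*

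(iii) *There are $r_0,C_0>0$ such that, for $0<r\le r_0$, the number $\mu_r=\mu-C_0r$ is positive and*
$$f(x,z+\theta w)\ge(1-\theta)f(x,z)+\theta f(x,z+w)+\theta(1-\theta)\mu_r|w|^2e\tag{12}$$
*whenever $x,z,z+w\in K_r$ and $0\le\theta\le1$.*

*Proof* (i) By maximality, the convex set $\partial_zf(x,z)(K-z)$ does not meet $\operatorname{int}S$. Separation gives (10). For $x=z=\hat x$ we have $\partial_zf=-F(\hat x)$, so the resulting $\lambda$ lies in $\Lambda$.

(ii) Write $f_\lambda(x,z)=\langle F_\lambda(z),x-\hat x\rangle-\langle F_\lambda(z),z-\hat x\rangle$. The last inner product is at least $\mu|z-\hat x|^2$, by strong monotonicity and the definition of $\Lambda$.

(iii) The difference $f(x,z+\theta w)-(1-\theta)f(x,z)-\theta f(x,z+w)$ equals
$$\theta(1-\theta)\big(F(z+w)-F(z)\big)w+\big[F(z+\theta w)-(1-\theta)F(z)-\theta F(z+w)\big](x-z-\theta w).$$
Since $F$ is $C^{1,1}$, the second term has norm at most $Cr\theta(1-\theta)|w|^2$. Strong monotonicity gives (12). ∎

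We decrease $r_0$ so that $L$ is a Lipschitz constant on $K_{r_0}$, and so that $B_{r_0}(\hat x)\subset K$ if $\hat x\in\operatorname{int}K$. The next proof uses the scalarization of Pascoletti and Serafini [15].

**Lemma 4.2** *For every $r\in(0,r_0]$ there is $\delta\in(0,r)$ with the following property. Let $x,x'\in K_\delta$ and $z\in K$. Suppose that $\|f(x,z)\|\le\delta$ and that $f(x,K)$ does not meet $f(x,z)+\operatorname{int}S$. Then there is $z'\in K$ with*
$$f(x',z')\in N(x'),\qquad f(x',z')\ge f(x',z),\qquad|z'-z|\le\frac L{2\mu_r}|x'-x| .$$
*Consequently, $N$ is Lipschitz-like relative to $K$ at $(\hat x,0)$, and this point has a compact neighborhood in $\operatorname{gph}N$.*

*Proof* We have $\|f(x',z)\|\le C\delta$. By Lemma 4.1(ii), for small $\delta$ every $v\in K$ with $f(x',v)\ge f(x',z)$ lies in $K_r$. This includes $v=z$. Let $z'$ maximize over $K$ the continuous function
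$$\psi(v)=\min_{\lambda\in\Delta}\big(f_\lambda(x',v)-f_\lambda(x',z)\big).$$
Since $\psi(z')\ge\psi(z)=0$, we have $f(x',z')\ge f(x',z)$ and $z'\in K_r$. By (12), $\psi$ is strongly concave on $K_r$, and
$$\psi(z')\ge\psi(v)+\mu_r|v-z'|^2\qquad(v\in K_r).\tag{13}$$
If $f(x',v)\ge f(x',z')$, then $v\in K_r$ and $\psi(v)\ge\psi(z')$, so $v=z'$. Thus $f(x',z')\in N(x')$.

Put $w=z'-z$ and $h=x'-x$. Taking $v=z$ in (13), we get
$$f(x,z')-f(x,z)=f(x',z')-f(x',z)-(F(z')-F(z))h\ge\big(\mu_r|w|^2-L|w||h|\big)e .$$
By (12),
$$f(x,z+\theta w)-f(x,z)\ge\theta\big((2-\theta)\mu_r|w|^2-L|w||h|\big)e .$$
By hypothesis, the coefficient of $e$ cannot be positive. Letting $\theta\downarrow0$ gives $2\mu_r|w|\le L|h|$.

The Lipschitz-like property follows because $f$ is Lipschitz on $K_r\times K_r$. For compactness, note that $\operatorname{gph}N$ lies in a continuous image of $K\times K$. Any limit of points of $\operatorname{gph}N$ has the form $(x,f(x,z))$, where $f(x,K)$ does not meet $f(x,z)+\operatorname{int}S$. If this limit lies in $B_\delta(\hat x)\times B_\delta(0)$, the choice $x'=x$ gives $z'=z$, so the limit belongs to $\operatorname{gph}N$. ∎

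**Lemma 4.3** *Let $\hat x\in\operatorname{int}K$, $\lambda\in\Delta$ and $\nabla_zf_\lambda(x,z)=0$. Suppose that $\kappa=|x-\hat x|+|z-\hat x|$ is sufficiently small. For $h\in X$ and small $t>0$, there is $z(t)\in K$ with $f(x+th,z(t))\in N(x+th)$ and*
$$\limsup_{t\downarrow0}\Big|\frac{z(t)-z}t-H_\lambda^{-1}A_\lambda^Th\Big|\le C\kappa|h| .$$
*The required bound on $\kappa$ and the constant $C$ do not depend on $\lambda$.*

*Proof* By (12), $z$ is the only maximizer of $f_\lambda(x,\cdot)$ on $B_{r_0}(\hat x)$. Let $z(t)$ be the only maximizer of $f_\lambda(x+th,\cdot)$ on this ball. Then $z(t)\to z$, so $\nabla_zf_\lambda(x+th,z(t))=0$ for small $t$. By Lemma 4.1(ii), any $v\in K$ with $f(x+th,v)\ge f(x+th,z(t))$ lies in the ball, and hence equals $z(t)$. This proves maximality.

We have $\nabla_zf_\lambda(x,z)=\nabla F_\lambda(z)^T(x-z)-F_\lambda(z)$. Put $w=z(t)-z$. Subtracting the two stationarity equations gives
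$$\nabla F_\lambda(z(t))^T(th-w)+\big(\nabla F_\lambda(z(t))-\nabla F_\lambda(z)\big)^T(x-z)=F_\lambda(z(t))-F_\lambda(z).$$
Since $F$ is $C^{1,1}$ and $\Delta$ is bounded, it follows that
$$|H_\lambda w-tA_\lambda^Th|\le C(\kappa+|w|)(t|h|+|w|).$$
As $|H_\lambda w|\ge2\mu|w|$, this gives first $|w|\le Ct|h|$ and then the assertion. ∎

For $\lambda\in\Lambda$ and $y^*\in Y^*$, define
$$\rho_\lambda(y^*)=\max\big\{\langle y^*,F(\hat x)u\rangle\ \big|\ |u|\le1,\ F(\hat x)u\in S,\ \langle\lambda,F(\hat x)u\rangle=0\big\}\ge0 .$$

**Theorem 4.1** *Assume (A). Let $y^*\in Y^*$ and $x^*\in D_N^*N(\hat x,0)(y^*)$. Then there is $\lambda\in\Lambda$ such that*
$$\operatorname{dist}\big(x^*,\,F(\hat x)^*y^*+N_K(\hat x)\big)\le\frac L{2\mu}\,\rho_\lambda(y^*).\tag{14}$$
*If $\hat x\in\operatorname{int}K$, then also*
$$x^*=A_\lambda^TH_\lambda^{-1}F(\hat x)^*y^* .\tag{15}$$

*Proof* Take sequences as in Definition 2.2, and write $y_k=f(x_k,z_k)$. By (11), $z_k\to\hat x$. Hence $D_k=\partial_zf(x_k,z_k)\to-F(\hat x)$ in norm. Let $\lambda_k$ satisfy (10) at $(x_k,z_k)$. Pass to a subsequence along which $F_{\lambda_k}(\hat x)$ and $A_{\lambda_k}$ converge. Their limits are $F_\lambda(\hat x)$ and $A_\lambda$, where $\lambda\in\Delta$ is a weak\* cluster point of $(\lambda_k)$. Passing to the limit in (10) gives $\lambda\in\Lambda$.

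Both assertions rest on one observation. Suppose that $h_k\to h$, and that $f(x_k+th_k,z_k(t))\in N(x_k+th_k)$ for small $t>0$. Suppose also that $w_k$ is a cluster point of $(z_k(t)-z_k)/t$ as $t\downarrow0$, and that $w_k\to w$ along a subsequence. Along that subsequence, Definition 2.2 gives
$$\langle x_k^*,h_k\rangle-\langle y_k^*,F(z_k)h_k+D_kw_k\rangle\le C\varepsilon_k .$$
The sequence $(y_k^*)$ is bounded, and the vectors on which it acts converge in norm. Therefore
$$\langle x^*,h\rangle\le\langle y^*,F(\hat x)(h-w)\rangle .\tag{16}$$

To prove (14), fix $v\in K$ and put $h_k=v-x_k$, so that $h=v-\hat x$. Obtain $z_k(t)$ from Lemma 4.2, with radii $r$ tending to zero as $k\to\infty$. Then $|w|\le L|h|/(2\mu)$. The inequality $f(x_k+th_k,z_k(t))\ge f(x_k+th_k,z_k)$ gives $D_kw_k\in S$, and then (10) gives $\langle\lambda_k,D_kw_k\rangle=0$. In the limit, $F(\hat x)(-w)\in S$ and $\langle\lambda,F(\hat x)w\rangle=0$. Thus (16) yields
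$$\langle x^*-F(\hat x)^*y^*,h\rangle\le\frac L{2\mu}\rho_\lambda(y^*)|h| .$$
This holds on $K-\hat x$, and hence on the tangent cone to $K$ at $\hat x$. The distance from a vector $p$ to $N_K(\hat x)$ is the maximum of $\langle p,h\rangle$ over tangent vectors with $|h|\le1$. So (14) follows.

If $\hat x\in\operatorname{int}K$, then (10) means that $\nabla_zf_{\lambda_k}(x_k,z_k)=0$ for large $k$. Take any $h\in X$, put $h_k=h$, and obtain $z_k(t)$ from Lemma 4.3. Then $w=H_\lambda^{-1}A_\lambda^Th$, so $h-w=H_\lambda^{-1}A_\lambda h$. Since (16) holds for all $h$, we get (15). ∎

**Corollary 4.1** *Under (A), the inclusion $D_N^*N(\hat x,0)(y^*)\subset F(\hat x)^*y^*+N_K(\hat x)$ holds for all $y^*\in-S^+$. It holds for all $y^*\in Y^*$ if every $\lambda\in\Lambda$ is positive on $S\setminus\{0\}$.*

*Proof* In both cases $\rho_\lambda(y^*)=0$ for every $\lambda\in\Lambda$. ∎

**Remark 4.1** If each $F_\lambda$ is a gradient, (15) reads $x^*=\frac12F(\hat x)^*y^*$. This is half of the value suggested by (1).

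We now determine when (1) itself holds for all multipliers.

**Theorem 4.2** *Assume (A), and let $\hat x\in\operatorname{int}K$. The following are equivalent.*

(a) *The point $\hat x$ solves (VVI).*

(b) *$D_N^*N(\hat x,0)(y^*)\subset\{F(\hat x)^*y^*\}$ for all $y^*\in Y^*$.*

(c) *$D_M^*N(\hat x,0)(y^*)\subset\{F(\hat x)^*y^*\}$ for all $y^*\in Y^*$.*

(d) *$D_M^*N(\hat x,0)(y^*)\subset\{0\}$ for all $y^*\in Y^*$.*

*Proof* At an interior point, (a) says that $F(\hat x)X\cap S=\{0\}$. Then $\rho_\lambda=0$, and (14) gives (b). Clearly (b) implies (c). Under (c), formula (15) gives $x^*=A_\lambda^TH_\lambda^{-1}x^*$ for each element $x^*$ of the mixed coderivative. So $A_\lambda H_\lambda^{-1}x^*=0$ and $x^*=0$, which is (d).

It remains to show that (d) fails if (a) fails. We may take $\hat x=0$. Let $F(0)u=s\in S\setminus\{0\}$, and fix $\lambda\in\Lambda$. Then $F_\lambda(0)=0$, so $\langle\lambda,s\rangle=0$. Choose a bounded linear map $\Pi:Y\to\mathbb R^l$ that is injective on $F(0)X$ and has $\lambda$ as one of its components.

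We claim that there is $c>0$ such that, for all small $t>0$,
$$|x|+|\Pi(y+ts)|\ge ct\quad\text{for all }(x,y)\in\operatorname{gph}N .\tag{17}$$
Otherwise, along some sequence $t\downarrow0$, there are points $y=f(x,z)\in N(x)$ with $x=o(t)$ and $\Pi(y+ts)=o(t)$. Then $\langle\lambda,y\rangle=o(t)$, and (11) gives $|z|^2=o(t)$. Hence $y=-F(0)z+o(t)$, and so $\Pi F(0)(z-tu)=o(t)$.

The maps $\Pi F(0)$ and $F(0)$ have the same kernel. Therefore there is $z'=o(t)$ with $F(0)(z-z')=ts$. It follows that $t=O(|z|)$, so $x$ and $z'$ are $o(|z|)$. Now
$$f(x,z')-f(x,z)=ts+(F(z)-F(0))z+o(|z|^2).$$
For small $t$ we have $z'\in K$, and the right side lies in $\operatorname{int}S$ by strong monotonicity. This contradicts $y\in N(x)$ and proves (17).

Choose $h\ne0$ with $H_\lambda^{-1}A_\lambda h=-u$. Lemma 4.3, applied at $x=z=0$, gives points of $N(th)$ of the form
$$tF(0)\big(h-H_\lambda^{-1}A_\lambda^Th\big)+o(t)=-ts+o(t).$$
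Put $\varepsilon=c/(4|h|)$. Let $(x_t,y_t)$ minimize $\varepsilon^2|x|^2+|\Pi(y+ts)|^2$ over a compact neighborhood of $(0,0)$ in $\operatorname{gph}N$, which exists by Lemma 4.2. For small $t$, the minimum is at most $(2\varepsilon|h|t)^2$. Together with (17), this gives
$$|\Pi(y_t+ts)|\le ct/2,\qquad ct/2\le|x_t|\le2|h|t .$$

In particular, $\langle\lambda,y_t\rangle\to0$. By (11), the points of $M(x_t,y_t)$ tend to $0$, so $y_t\to0$. Thus $(x_t,y_t)$ is a local minimizer on $\operatorname{gph}N$ for small $t$. The first-order condition gives
$$-\varepsilon^2x_t/t\in\hat D^*N(x_t,y_t)\big(\Pi^*\Pi(y_t+ts)/t\big).$$
These multipliers are bounded and lie in the finite-dimensional range of $\Pi^*$. The vectors $x_t/t$ are bounded and bounded away from zero. A convergent subsequence therefore gives a nonzero element of $D_M^*N(0,0)(y^*)$ for some $y^*$. So (d) fails. ∎

The following example shows that the constant in (14) cannot be reduced for any values of $\mu$ and $L$.

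**Example 4.1** Let $0<\mu\le L$, $X=Y=\mathbb R^2$, $S=\mathbb R^2_+$, $e=(1,1)$ and $K=B_1(0)$. Take a unit vector $b$, put $\beta=\sqrt{L^2-\mu^2}$, and define
$$A=\begin{pmatrix}\mu&-\beta\\\beta&\mu\end{pmatrix},\qquad F(z)h=\big(\langle Az,h\rangle,\ \langle Az+b,h\rangle\big).$$
The first component of $F(z)z$ is $\mu|z|^2$, so $\hat x=0$ solves (MVVI). Assumption (A) holds with the constants $\mu$ and $L$, and $\Lambda=\{(1,0)\}$.

Let $y=f(x,z)\in N(x)$ with $(x,y)\to(0,0)$. By Lemma 4.1, $z\to0$ and $2\mu z=A^Tx-\theta b$ for some $\theta\in[0,1]$. Hence $\theta\to0$, and
$$y_2=\frac{\langle A^Tb,x\rangle+\theta}{2\mu}+O(|x|^2+\theta^2)\ge\frac{\langle A^Tb,x\rangle}{2\mu}-C|x|^2 .$$
So $x^*=A^Tb/(2\mu)$ belongs to $\hat D^*N(0,0)(y^*)$ for $y^*=(0,1)$. Here $F(0)^*y^*=b$ and $\rho_\lambda(y^*)=1$, while
$$|x^*-b|=\frac{|Ab|}{2\mu}=\frac L{2\mu}.$$
Thus (14) holds with equality for this affine operator.

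**Remark 4.2** The three cases of Theorem 3.1 correspond to three hypotheses in (A). Case (i) weakens $C^{1,1}$ smoothness, case (ii) weakens strong monotonicity, and case (iii) drops the requirement that $\hat x$ be a solution. In each case the Lipschitz-like property is lost, and no finite error bound for (1) holds outside $Q$. In cases (i) and (ii), $\hat x$ also solves (VVI), so the implication from (a) to (c) in Theorem 4.2 fails as well.
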